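# Factorisable Multi-Task Quantile Regression with Dependent Responses: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quantile regression of $m$ responses on $p$ common covariates, with $n$ observations and a coefficient matrix of rank $r$. Chao, Härdle and Yuan bounded the error of the nuclear norm regularized estimator after finitely many iterations. For independent responses we remove the logarithm from their bound, remove the rank from their growth condition and reduce the number of iterations. We then allow any dependence among the responses and determine the minimax rate at each fixed quantile level, up to constants, whenever $n\gtrsim p+\log m$. A localized version of the estimator attains it without knowledge of the rank or the dependence. The rate contains a second-order term that the covariance of the quantile scores does not detect. In particular, if only the signs of the errors are independent, the minimax squared error is of order $r(m+p)/(mn)+p^2/n^2$, so the bound previously stated under that assumption cannot hold.

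KEY WORDS: Factor model; Minimax rate; Nuclear norm; Common volatility; Lindeberg method.

## 1. Introduction

Conditional quantiles are often wanted for many responses at once, such as the returns of several hundred firms or the temperatures at a network of stations. These responses are dependent. Even when they move in unrelated directions, they tend to be calm or volatile on the same days.

Chao, Härdle and Yuan (2016), henceforth CHY, model the $\tau$-quantile of response $Y_{ij}$ given $X_i\in\mathbb R^p$ as
$$q_j(\tau|X_i)=X_i^\top\Gamma_{*j},\qquad i\le n,\ j\le m,\qquad \operatorname{rank}(\Gamma)\le r. \tag{1.1}$$
With $\rho_\tau(y)=y(\tau-\mathbf 1\{y\le0\})$, they estimate $\Gamma$ by minimizing
$$L(S)=\widehat Q(S)+\lambda\|S\|_*,\qquad \widehat Q(S)=(mn)^{-1}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top S_{*j}). \tag{1.2}$$
Their main result, Theorem 3.6, bounds the squared prediction error of an iterate of their algorithm by an optimization term plus a term of order
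$$(1+B_p)\,\frac{r(m+p)\log(pm)}{mn}, \tag{1.3}$$
where $B_p$ bounds $\|X_i\|$. The revised version (Chao et al.; 2021, Theorem 3.2) replaces $(1+B_p)(m+p)$ by $m+p\vee B_p$. It assumes that the signs of the errors are independent across responses, and conjectures that the rate is optimal up to a logarithm.

For i.i.d. scalar responses, low-rank estimation with Lipschitz losses is well understood (Elsener and van de Geer; 2018; Alquier et al.; 2019; Shen et al.; 2023). In panel quantile regression, Belloni et al. (2019) use the nuclear norm with independent units, and Chiang et al. (2026) study common shocks. Liu (2026) gives minimax bounds for latent quantile factor models in terms of a dependence constant. We know of no result giving the minimax rate in (1.1) for dependent responses.

We describe dependence by two numbers. The first, $\omega$, bounds the largest eigenvalue of the correlation matrix of the error signs. The second, $d$, bounds the size of clusters within which the errors may depend on each other arbitrarily. Independence is $\omega=d=1$, independent signs is $\omega=1,d=m$, and $\omega=d=m$ is no restriction. Put $v=\tau(1-\tau)$ and
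$$\mathcal R=\frac{vr}{n}+\frac{vp}{n}\Big(\frac{r\omega}{m}\wedge1\Big)+\frac{p^2}{n^2}\Big(\frac{rd}{m}\wedge1\Big). \tag{1.4}$$

Our first contribution is an oracle bound for every approximate minimizer of (1.2), valid for all $\omega$ and $d$ and free of logarithms (Theorem 3.3). It covers the iterates of CHY's algorithm.

Our second contribution is that $\mathcal R$ is the minimax rate at each fixed $\tau$, and is attained adaptively (Theorems 3.7 and 3.8). The last term is the main novelty. With independent signs it dominates when $p^2\gg rn$ and $mp\gg rn$, and then no estimator attains the rate in Chao et al. (2021). Our lower bound for this term carries an extra factor $v^2$, so we leave its exact behavior as $\tau\to0$ or $1$ open.

Section 2 describes the estimators and their tuning. Section 3 states the upper and lower bounds. All proofs are in the supplementary material that follows the references.

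**Notations.** $\|A\|$, $\|A\|_*$ and $\|A\|_{\rm F}$ are the spectral, nuclear and Frobenius norms, $\sigma_l(A)$ are the singular values, and $A_{*j}$ is the $j$th column. For vectors $\|\cdot\|$ is the Euclidean norm. $\mathbf X$ is the $n\times p$ design matrix. For positive definite $\Sigma$, let
$$\|A\|_\Sigma^2=m^{-1}\|\Sigma^{1/2}A\|_{\rm F}^2 .$$
For $\Sigma=\mathsf E[XX^\top]$ this is the norm $\|\cdot\|_{L_2(P_X)}$ of CHY. Positive constants $c,C,C_0,\dots$ depend only on the constant $K$ in (A2) below, and $c,C$ may change from line to line.

## 2. Computation

### 2.1. Approximate Minimizers

A matrix $S$ is a *$\delta$-minimizer over a set* if it lies in the set and $L(S)$ exceeds the minimum of $L$ there by at most $\delta$. When no set is named, it is $\mathbb R^{p\times m}$.

CHY's algorithm QISTA follows Nesterov (2005) and replaces $\rho_\tau(y)$ by $\max_{\theta\in[\tau-1,\tau]}\{\theta y-\epsilon\theta^2/4\}$. It then applies the FISTA method of Beck and Teboulle (2009), producing iterates $\Gamma_t$ from a starting point $\Gamma_0$.

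Smoothing lowers $\widehat Q$ by at most $\epsilon/4$ and makes its gradient Lipschitz with constant $M=2\|\mathbf X\|^2/(\epsilon mn)$. So any minimizer $\Gamma_\infty$ of the smoothed objective is an $\epsilon/4$-minimizer. By Theorem 4.4 of Beck and Teboulle (2009), the smoothed objective at $\Gamma_t$ is within $2M\|\Gamma_0-\Gamma_\infty\|_{\rm F}^2/(t+1)^2$ of its minimum. As in Theorem 2.3 of CHY, this gives
$$L(\Gamma_t)-\min L\le\frac\epsilon4+\frac{4\|\mathbf X\|^2\|\Gamma_0-\Gamma_\infty\|_{\rm F}^2}{\epsilon mn(t+1)^2}. \tag{2.1}$$

### 2.2. Localization

When $m\gg n$, the penalty can overwhelm the loss of a single response (Remark 3.6). To prevent this, let $\widetilde\Gamma$ minimize $\widehat Q$, which amounts to $m$ separate quantile regressions. With $\Sigma$ and $b$ from (A2) and (A3), define the convex set
$$\mathcal C=\{S:\ \|\Sigma^{1/2}(S-\widetilde\Gamma)_{*j}\|\le b/2\ \text{ for all } j\}.$$
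The *localized estimator* minimizes $L$ over $\mathcal C$.

### 2.3. Tuning

The pivotal rule of CHY simulates independent signs, so it does not adapt to dependence. We use a validation sample of size $n$ instead. First replace $X_i$ by $\Sigma^{-1/2}X_i$, a reparametrization that preserves the rank and the prediction error. Then compute the localized estimator for
$$m\lambda\in\{0\}\cup\{2^k\sqrt{vm/n}:\ k=0,1,\dots,\ 2^k\le6C_1\sqrt p\}, \tag{2.2}$$
with $C_1$ from Theorem 3.3. Let $\check\Gamma$ be the candidate with the smallest check loss on the validation sample. This rule does not use $r$, $\omega$, $d$ or the clusters.

## 3. Oracle Properties

### 3.1. Oracle Properties of Approximate Minimizers

We treat the covariates as fixed, so for a random design all statements are conditional on it. Let $e_{ij}=Y_{ij}-X_i^\top\Gamma_{*j}$, $W_{ij}=\tau-\mathbf 1\{e_{ij}\le0\}$ and $W_i=(W_{ij})_{j\le m}$. Let $1\le r\le p\wedge m$ and $1\le\omega\le d\le m$, with $r$ and $d$ integers.

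**(A1)** (Sampling setting) $\operatorname{rank}(\Gamma)\le r$, $\mathrm P(e_{ij}\le0)=\tau$ and $\|\operatorname{Cov}(W_i)\|\le v\omega$. The responses are partitioned into clusters $\mathcal I$ of size at most $d$. The vectors $(e_{ij})_{j\in\mathcal I}$, indexed by the pairs $(i,\mathcal I)$, are independent.

**(A2)** (Covariates) For some positive definite $\Sigma$ and $K\ge1$, the vectors $Z_i=\Sigma^{-1/2}X_i$ satisfy, for every unit vector $w$,
$$\frac1n\sum_i\{(Z_i^\top w)^2\wedge1\}\ge\frac1K,\qquad \frac1n\sum_i(Z_i^\top w)^2\le K,\qquad \frac1n\sum_i\|Z_i\|^4\le Kp^2 .$$

**(A3)** (Conditional densities) Each $e_{ij}$ has a density that is at least $f>0$ on $[-b,b]$, where $b>0$.

The first inequality in (A2) is a small-ball condition in the sense of Mendelson (2015). It takes the place of the third-moment ratio in CHY's growth condition. The standard example for (A2) is an i.i.d. sub-Gaussian design with $n$ above a large multiple of $p$. If (A2) holds for some $\Sigma$, it holds for $\mathbf X^\top\mathbf X/n$ with $K^3$ in place of $K$, and the two prediction norms are equivalent. So $\Sigma$ may be treated as known.

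CHY's density assumption implies (A3) with $f=\underline f/2$ and $b=\underline f/(2\bar f')$. We need no smoothness of the densities.

We begin with two preliminary results. Let $D_\mu(M)^2=\sum_l(\sigma_l(M)-\mu)_+^2$ be the squared Frobenius distance from $M$ to the spectral norm ball of radius $\mu$. This function is convex, and
$$\langle M,\Delta\rangle\le\mu\|\Delta\|_*+D_\mu(M)\|\Delta\|_{\rm F}. \tag{3.1}$$
Working with $D_\mu$ instead of the spectral norm is what lets us avoid logarithms under arbitrary dependence.

**Lemma 3.1.** *Let $M=\sum_kM_k$ be a finite sum of independent centered random matrices with $p$ rows. Suppose that $a,\sigma>0$ satisfy $\mathsf E\|M^\top w\|^2\le a^2$ and $\mathsf E(w^\top Mw')^2\le\sigma^2$ for all unit vectors $w,w'$. If $\mu\ge16(a+\sigma\sqrt p)$, then for an absolute constant $C$,*
$$\mathsf E D_\mu(M)^2\le C\Big(\sigma^2+\mu^{-2}\sum_k\mathsf E\|M_k\|_{\rm F}^4\Big).$$

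The proof, in Section S.1.1, uses Lindeberg's method. For related Gaussian comparisons of random matrices see Chatterjee (2006), Brailovskaya and van Handel (2024) and Tropp (2026).

Define the score $G=n^{-1}\sum_iZ_iW_i^\top$ and, for $\beta\in\mathbb R^p$,
$$F_j(\beta)=\frac1n\sum_i\{\rho_\tau(e_{ij}-Z_i^\top\beta)-\rho_\tau(e_{ij})\},\qquad R_j(\beta)=F_j(\beta)+G_{*j}^\top\beta .$$
The remainder $R_j$ is convex and nonnegative, and vanishes at $0$. It has curvature down to the scale $p/(nf)$.

**Lemma 3.2.** *Under (A1)–(A3) there are $C_2,c$ with the following property. Put $s_0=C_2p/(nf)$, and fix $j$ and $s\in[s_0,b]$. With probability at least $1-e^{-cnfs}$, $R_j(\beta)\ge fs^2/(4K)$ for all $\beta$ with $\|\beta\|=s$.*

The proof is in Section S.1.2. To state the main theorem, put
$$\Lambda=\frac{m\lambda}{\sqrt{\sigma_{\max}(\Sigma)}},\qquad \chi=\frac{\sigma_{\max}(\Sigma)}{\sigma_{\min}(\Sigma)},\qquad B=\max_i\|Z_i\|,$$
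$$\Lambda_1=C_1\sqrt{\frac{v(m+\omega p)}n},\qquad \Lambda_2=\Lambda_1+C_1\frac{\sqrt d\,p}{n},\qquad h(\Lambda)=\begin{cases}vp/n,&\Lambda<\Lambda_1,\\ p^2/n^2,&\Lambda_1\le\Lambda<\Lambda_2,\\ 0,&\Lambda\ge\Lambda_2.\end{cases}$$

**Theorem 3.3.** *There are $C_0,C_1,C_3,c$ such that the following holds. Assume (A1)–(A3) and*
$$n(fb)^2\ge C_0\,vp. \tag{3.2}$$
*Fix $\lambda\ge0$, $\delta\ge0$ and $x\ge1$. Put $\gamma_n=2m\exp\{-cn(fb)^2\}$ and*
$$\mathcal E=\frac{C_3}{f}\Big\{\frac{\chi r\Lambda^2}{m}+h(\Lambda)+\frac{v\omega x}{mn}+\frac{x^2}{n^2}\Big(1+\frac{dB^2}{m}\Big)\Big\}^{1/2}.$$
*With probability at least $1-2e^{-x}-\gamma_n$, both of the following hold.*

*(i) Every $\delta$-minimizer $S$ over $\mathcal C$ satisfies $\|S-\Gamma\|_\Sigma\le\mathcal E+C_3\sqrt{\delta/f}$.*

*(ii) If $\sqrt\chi\,\Lambda\le fb/(32K)$, every $\delta$-minimizer $S$ over $\mathbb R^{p\times m}$ satisfies*
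$$\|S-\Gamma\|_\Sigma\le\mathcal E+C_3\sqrt{\delta/f}+32K\sqrt m\,\delta/(fb). \tag{3.3}$$

The proof is in Section S.1.3. Combining the theorem with (2.1) gives bounds after finitely many iterations. Part (ii) below uses the familiar device of restarting; see Roulet and d'Aspremont (2020).

**Corollary 3.4.** *Assume the conditions of Theorem 3.3(ii).*

*(i) Run QISTA from $0$ with $\epsilon\le fb^2/m$. For each $t\ge1$, with probability at least $1-2e^{-x}-\gamma_n$, $\Gamma_t$ satisfies (3.3) with*
$$\delta=\frac\epsilon4+\frac{4K\chi(\|\Gamma\|_\Sigma+9Kb)^2}{\epsilon(t+1)^2}.$$

*(ii) Let $\varrho_0\ge\|\Gamma\|_\Sigma\vee4\mathcal E$ and $\varrho_k=2^{-k}\varrho_0$, and let $N_0$ be the first $k$ with $\varrho_k<4\mathcal E$. Start from $0$. For $k=0,\dots,N_0-1$, restart QISTA at the current point with $\epsilon_k=c_2\min\{f\varrho_k^2,fb\varrho_k/\sqrt m\}$ and run $\lfloor5\sqrt{K\chi}\,\varrho_k/\epsilon_k\rfloor$ steps, where $c_2$ is small enough. With probability at least $1-2N_0e^{-x}-\gamma_n$, the output is within $4\mathcal E$ of $\Gamma$ in $\|\cdot\|_\Sigma$. The total number of steps is at most*
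$$C\sqrt\chi\,\Big\{\frac1{f\mathcal E}+\frac{N_0\sqrt m}{fb}\Big\}.$$

The proof is in Section S.1.4. For comparison, the optimization term in CHY's theorem needs of order $\|\Gamma\|_\Sigma/\mathcal E^2$ steps to fall to $\mathcal E$.

**Remark 3.5** (Independent responses). Take $\omega=d=1$ and $\Lambda=\Lambda_2$, which is then at most $2\Lambda_1$. If $B^2\le Kp$ and $x\le(m+p)\wedge\sqrt{nv}$, then
$$\mathcal E^2\le C\chi\,\frac{\tau(1-\tau)}{f^2}\,\frac{r(m+p)}{mn}.$$
Compared with (1.3), the factors $B_p$ and $\log(pm)$ are gone. The quantile level enters through $\tau(1-\tau)$ rather than $\tau\vee(1-\tau)$.

**Remark 3.6** (Growth conditions). For fixed $\chi,f,b$ and independent responses, part (ii) needs $n\gtrsim m+p$ and part (i) needs only $n\gtrsim p+\log m$, whatever the rank. CHY's condition as printed omits a factor $\sqrt m$, because their Lemma S.3.2(i) compares a norm scaled by $m^{-1/2}$ with an unscaled ratio. With that factor restored it requires $n\gtrsim r(m+p)\log(pm)$.

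Part (ii) does need an upper bound on $\Lambda$. Let $\Sigma$ be the identity and let $\Gamma$ have one nonzero column. A subgradient of $m\widehat Q$ at $0$ then differs from $-G$ only in that column, by a vector of norm at most $\sqrt K$. So $0$ minimizes $L$ whenever $\Lambda>\|G\|+\sqrt K$, however large $\Gamma$ is.

### 3.2. The Minimax Rate

The best of the three choices $\Lambda=0,\Lambda_1,\Lambda_2$ in Theorem 3.3(i) gives the rate (1.4). Validation does as well, up to a constant.

**Theorem 3.7.** *Assume (A1)–(A3) and (3.2). Let the validation sample be independent of the first sample and satisfy the same assumptions, with the same $\Gamma$ and $\Sigma$ and with error densities bounded by $\bar f$. For each $\eta\in(0,1)$, with probability at least $1-\eta-\gamma_n$,*
$$\|\check\Gamma-\Gamma\|_\Sigma^2\le C'\,\mathcal R/f^2 .$$
*Here $C'$ depends only on $K$, $\eta$, $\bar f/f$ and $\tau$. It does not depend on $\tau$ if $B\le Kp$.*

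The proof is in Section S.2. The matching lower bound holds for every design satisfying (A2).

**Theorem 3.8.** *Assume (A2) and $fb\le\{\tau\wedge(1-\tau)\}/2$. For every estimator $\widehat\Gamma$ there is a model satisfying (A1) and (A3), with error densities bounded by $f$, in which with probability at least $1/2$*
$$\|\widehat\Gamma-\Gamma\|_\Sigma^2\ge\frac c{f^2}\Big\{\frac{vr}{n}+\frac{vp}{n}\Big(\frac{r\omega}{m}\wedge1\Big)+\frac{v^2p^2}{n^2}\Big(\frac{rd}{m}\wedge1\Big)\Big\}.$$

The last term already arises in a simple model of common volatility.

**Corollary 3.9.** *Let $\tau=1/2$, let $X_i$ be i.i.d. $N(0,\Sigma)$, and let $A_i^+,A_i^-$ be absolute values of independent standard normal variables, independent of the covariates. Let each $e_{ij}$ equal $A_i^+$ or $-A_i^-$ according to its own independent fair coin. The errors then have $N(0,1)$ margins and i.i.d. signs. Yet for every $m$ and every estimator, some $\Gamma$ of rank one gives $\|\widehat\Gamma-\Gamma\|^2_\Sigma\ge cp^2/n^2$ with probability at least $1/2$, where $c$ is absolute.*

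Both results are proved in Section S.3.

**Remark 3.10** (The earlier bounds). In Corollary 3.9 take $m=p=\lfloor n^{3/4}\rfloor$ and let $\Sigma$ have extreme eigenvalues $1$ and $2$. For large $n$ the assumptions of CHY and of Chao et al. (2021) hold, with $B_p\asymp\sqrt p$. Their squared error bounds for the exact minimizer are of order $n^{-5/8}\log n$ and $n^{-1}\log n$. The lower bound is of order $n^{-1/2}$, so neither holds in the stated generality. The symmetrization (S.3.13) in CHY attaches an independent sign to each pair $(i,j)$, which requires independence of the errors themselves. If $B_p$ is read instead as a bound on $\|X_i\|^2$, then (1.3) is no better than the rate $p/n$ of separate regressions.

**Remark 3.11** (Uniform noise). The model in Corollary 3.9 resembles regression with uniform noise. For that problem with a Gaussian design, Yi and Neykov (2021) prove a lower bound of order $\sqrt p/n$ on the Euclidean error and argue that it is sharp. Inequality (S.10) below gives the larger order $p/n$ there too, which conflicts with that sharpness claim. Our proofs do not use their results.

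# SUPPLEMENTARY MATERIAL

Section S.1 proves the oracle bounds, Section S.2 treats validation, and Section S.3 proves the lower bounds. Section S.4 states the standard inequalities that we use.

## S.1: Proofs for Non-Asymptotic Bounds

### S.1.1. Proof of Lemma 3.1

By scaling assume $\mu=1$, and assume the fourth moments are finite. Let $\widetilde M_k=M_k-M_k'$, where the $M_k'$ are independent copies. Let $\overline M_k$ be independent centered Gaussian matrices whose entries have the same covariances as those of $\widetilde M_k$. Write $\widetilde M$ and $\overline M$ for the sums.

By Jensen's inequality, $\mathsf ED_1(M)^2\le\mathsf ED_1(\widetilde M)^2$. The first three moments of $\widetilde M_k$ and $\overline M_k$ agree, and
$$\mathsf E\|\overline M_k\|_{\rm F}^4\le3(\mathsf E\|\widetilde M_k\|_{\rm F}^2)^2\le3\,\mathsf E\|\widetilde M_k\|_{\rm F}^4\le48\,\mathsf E\|M_k\|_{\rm F}^4 .$$

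Fix an even $C^\infty$ function $\varphi$ with $\varphi(0)=0$ and $0\le\varphi''\le2$, such that $\varphi''=0$ on $[-\frac12,\frac12]$ and $\varphi''=2$ outside $[-1,1]$. Then
$$(|y|-1)_+^2\le\varphi(y)\le(|y|-\tfrac12)_+^2 .$$
The function $2-\varphi''$ is even, smooth and compactly supported. So there is a Schwartz function $\zeta$ with
$$\varphi(y)=y^2-\int\xi^{-2}\{1-\cos(\xi y)\}\zeta(\xi)\,d\xi .$$

Let $A,H$ be symmetric. By Duhamel's formula, the fourth derivative of $t\mapsto e^{\mathrm i\xi(A+tH)}$ is $\xi^4$ times an average of products of four copies of $H$ and five unitary matrices. The trace of each product has modulus at most $\|H\|_{\rm F}^4$. Hence
$$\Big|\frac{d^4}{dt^4}\operatorname{tr}\varphi(A+tH)\Big|\le\|H\|_{\rm F}^4\int\xi^2|\zeta(\xi)|\,d\xi .$$

The function $\Phi(M)=\sum_l\varphi(\sigma_l(M))$ is half the trace of $\varphi$ at the symmetric dilation of $M$. So it obeys the same bound up to a constant. Replace $\widetilde M_k$ by $\overline M_k$ one at a time and expand to third order. The terms of order at most three cancel in expectation, so
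$$\mathsf ED_1(\widetilde M)^2\le\mathsf E\Phi(\widetilde M)\le\mathsf E\Phi(\overline M)+C\sum_k\mathsf E\|M_k\|_{\rm F}^4 .$$

For a unit vector $w$, Gaussian concentration gives $\mathrm P(\|\overline M^\top w\|>\sqrt2a+y)\le e^{-y^2/(4\sigma^2)}$. The norm $\|\overline M\|$ is at most twice the maximum of $\|\overline M^\top w\|$ over a $\frac12$-net of size $5^p$. Since $\frac14\ge4a+4\sigma\sqrt p$, for $y\ge0$,
$$\mathrm P(\|\overline M\|>\tfrac12+2y)\le5^pe^{-4p}e^{-y^2/(4\sigma^2)}\le e^{-2p}e^{-y^2/(4\sigma^2)} .$$
Thus $\mathsf E\Phi(\overline M)\le p\,\mathsf E(\|\overline M\|-\frac12)_+^2\le16pe^{-2p}\sigma^2\le C\sigma^2$. $\square$

### S.1.2. Proof of Lemma 3.2

Let $P_{ij}$ be the distribution function of $e_{ij}$, and put $V_{ij}=\{P_{ij}(e_{ij})-\tau\}/f$. This variable is uniform, with density $f$, on an interval containing $[-b,b]$. By (A3), if $0<|V_{ij}|<b$, then $e_{ij}$ has the sign of $V_{ij}$ and $|e_{ij}|\le|V_{ij}|$.

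With $z=Z_i^\top\beta$, the $i$th summand of $nR_j(\beta)$ equals $(z-e_{ij})_+$ if $e_{ij}>0$, and $(e_{ij}-z)_+$ otherwise. For $0<s\le b$ it is therefore at least $g_s(z,V_{ij})$, where
$$g_s(z,V)=\{(|z|-|V|)_+\wedge s\}\,\mathbf 1\{zV>0,\ |V|<s\}.$$
As a function of $z$, $g_s$ vanishes at $0$ and is Lipschitz with constant $\mathbf 1\{|V|<s\}$. Also $\mathsf Eg_s(z,V_{ij})\ge f(|z|\wedge s)^2/2$.

Put $\widehat g_{j,s}(\beta)=n^{-1}\sum_ig_s(Z_i^\top\beta,V_{ij})$ and $U_{j,s}=\mathsf E\widehat g_{j,s}-\widehat g_{j,s}$. Using (A2) and $\mathrm P(|V_{ij}|<s)=2fs$, we obtain
$$R_j\ge\widehat g_{j,s}\ge0,\qquad \operatorname{Var}\widehat g_{j,s}(\beta)\le\frac{2fs^3}n,\qquad \mathsf E\widehat g_{j,s}(\beta)\ge\frac{f\|\beta\|^2}{2K}\ \text{ if }\|\beta\|\le s. \tag{S.1}$$

By Lemma S.4.2, with independent random signs $\varepsilon_i$,
$$\mathsf E\sup_{\|\beta\|\le s}U_{j,s}(\beta)\le2s\,\mathsf E\Big\|\frac1n\sum_i\varepsilon_i\mathbf 1\{|V_{ij}|<s\}Z_i\Big\|\le2s\sqrt{\frac{2fsKp}{n}} .$$
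Apply Lemma S.4.1 with bound $s/n$ and $x=cnfs$. With probability at least $1-e^{-cnfs}$,
$$\sup_{\|\beta\|\le s}U_{j,s}(\beta)\le fs^2\big\{4\sqrt{2Kp/(nfs)}+2\sqrt c+4c\big\}.$$
For large $C_2$ and small $c$, this is at most $fs^2/(4K)$. Now use (S.1). $\square$

### S.1.3. Proof of Theorem 3.3

By (A3), $fb\le\tau\wedge(1-\tau)\le2v$. So for large $C_0$, (3.2) implies
$$p/n\le v,\qquad s_0\le b/2,\qquad q:=2fs_0=2C_2p/n\le2v. \tag{S.2}$$
For a matrix $S$ write $\Delta=\Sigma^{1/2}(S-\Gamma)$. Then $m\{\widehat Q(S)-\widehat Q(\Gamma)\}=\sum_jF_j(\Delta_{*j})$.

**Step 1: reduction to columns of length at most $b$.** For large $C_0$ we have $\mathsf E\|G_{*j}\|\le\sqrt{Kvp/n}\le fb/(32K)$. The norm $\|G_{*j}\|$ is a convex $\sqrt{K/n}$-Lipschitz function of $(W_{ij})_{i\le n}$. Use Lemma S.4.3, and Lemma 3.2 with $s=b/2$. On an event $\Omega_1$ of probability at least $1-\gamma_n$, for all $j$ and all $\|\beta\|=b/2$,
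$$F_j(\beta)\ge\frac{fb^2}{16K}-\frac b2\cdot\frac{fb}{16K}=\frac{fb^2}{32K}.$$
Let $\beta^\circ$ be the projection of $\beta$ onto the ball of radius $b/2$. By convexity along rays, on $\Omega_1$,
$$F_j(\beta)-F_j(\beta^\circ)\ge\frac{fb}{16K}\|\beta-\beta^\circ\|\qquad\text{for all }\beta. \tag{S.3}$$

In particular, every minimizer of $F_j$ has length at most $b/2$. So $\Gamma\in\mathcal C$, and any $S$ as in part (i) satisfies
$$L(S)\le L(\Gamma)+\delta,\qquad\max_j\|\Delta_{*j}\|\le b. \tag{S.4}$$

For $S$ as in part (ii), let $S^\circ$ correspond to the projected columns $\Delta_{*j}^\circ$, and put $\Upsilon=\sum_j\|\Delta_{*j}-\Delta_{*j}^\circ\|$. We have $m\lambda\|S-S^\circ\|_*\le\sqrt\chi\Lambda\Upsilon$. So (S.3) gives
$$m\delta\ge m\{L(S)-L(S^\circ)\}\ge\frac{fb}{32K}\Upsilon .$$
Hence $S^\circ$ satisfies (S.4), and
$$\|S^\circ-\Gamma\|_\Sigma\le b/2,\qquad\|S-S^\circ\|_\Sigma\le\Upsilon/\sqrt m\le32K\sqrt m\,\delta/(fb). \tag{S.5}$$

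It remains to show that, with probability at least $1-2e^{-x}$, (S.4) implies
$$\|\Delta\|_{\rm F}\le u:=\sqrt m\,\big(\mathcal E+C_3\sqrt{\delta/f}\big).$$

**Step 2: curvature.** Consider the scales $s_k=2^ks_0\le b$. Let $\Xi_j$ be the sum of $s_k^2$ over those $k$ for which the conclusion of Lemma 3.2 fails at $(j,s_k)$, and put $\Xi=\sum_j\Xi_j$.

Write $y_k=nfs_k$, and let $c$ be the constant of Lemma 3.2. The scales with $y_k\le2x/c$ contribute at most $Cmx^2$ to $(nf)^2\Xi$. The expected contribution of the others is at most $me^{-x}\sum_ky_k^2e^{-cy_k/2}\le Cme^{-x}$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\Xi\le Cmx^2/(nf)^2. \tag{S.6}$$

We claim that for all $\|\beta\|\le b$,
$$R_j(\beta)+\mathsf E\widehat g_{j,s_0}(\beta)\ge\frac f{8K}(\|\beta\|^2-4\Xi_j).$$
For $\|\beta\|\le s_0$ this follows from (S.1). Otherwise choose $k$ with $s_k\le\|\beta\|<2s_k$. If the conclusion of Lemma 3.2 fails at $(j,s_k)$, the right side is negative. If it holds, convexity gives $R_j(\beta)\ge fs_k\|\beta\|/(4K)\ge f\|\beta\|^2/(8K)$.

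By (S.1) we also have $2R_j\ge R_j+\mathsf E\widehat g_{j,s_0}-U_{j,s_0}$. Put
$$\alpha=\frac f{16K},\qquad\mathbb U(\Delta)=\sum_jU_{j,s_0}(\Delta_{*j}),\qquad\mathbb Z(\Delta)=\langle G,\Delta\rangle+\tfrac12\mathbb U(\Delta).$$
Whenever $\max_j\|\Delta_{*j}\|\le b$, it follows that
$$\sum_jF_j(\Delta_{*j})\ge\alpha\|\Delta\|_{\rm F}^2-4\alpha\Xi-\mathbb Z(\Delta). \tag{S.7}$$
We next bound $\mathbb Z$ on the set $\mathcal T=\{\Delta:\|\Delta\|_{\rm F}\le u,\ \Lambda\|\Delta\|_*\le\alpha u^2\}$.

**Step 3: the score.** For every $\Lambda$,
$$\mathsf E\sup_{\mathcal T}\langle G,\Delta\rangle\le u\,\mathsf E\|G\|_{\rm F}\le u\sqrt{Kvpm/n}.$$

Now suppose $\Lambda\ge\Lambda_1$. Let $W_{i,\mathcal I}$ be $W_i$ with its coordinates outside $\mathcal I$ set to zero. Then $G$ is the sum of the independent matrices $n^{-1}Z_iW_{i,\mathcal I}^\top$. Lemma 3.1 applies with $a^2=Kvm/n$ and $\sigma^2=Kv\omega/n$, and $\mu=\Lambda/8$ is admissible for large $C_1\ge1$.

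Since $\|W_{i,\mathcal I}\|^2\le d$, the fourth moments sum to at most $Kp^2dvm/n^3$. Since $\mu\ge a$, we get $\mathsf ED_\mu(G)^2\le C(v\omega/n+dp^2/n^2)$. By (3.1),
$$\mathsf E\sup_{\mathcal T}\langle G,\Delta\rangle\le\alpha u^2/8+Cu\big(\Lambda+\sqrt d\,p/n\big).$$

**Step 4: the process $\mathbb U$.** We split the responses into independent families, as in Janson (2004). List them cluster by cluster, and let $J_l$ contain the positions congruent to $l$ modulo $d$, for $l=1,\dots,d$. Then $|J_l|\le2m/d$, and the variables $(V_{ij})_{i\le n,\,j\in J_l}$ are independent.

Let $\Delta^{(l)}$ be the submatrix of $\Delta$ with columns in $J_l$. Then $\sum_l\|\Delta^{(l)}\|_*\le\sqrt d\|\Delta\|_*$. For rank one this is the Cauchy–Schwarz inequality, and the general case follows from the singular value decomposition.

Let $H_l$ have columns $n^{-1}\sum_i\varepsilon_{ij}\mathbf 1\{|V_{ij}|<s_0\}Z_i$ for $j\in J_l$, with independent random signs $\varepsilon_{ij}$. For $\mu\ge0$ and $\kappa>0$, Lemma S.4.2 and (3.1) give
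$$\begin{aligned}&\mathsf E\sup_\Theta\Big\{\sum_{j\in J_l}U_{j,s_0}(\Theta_{*j})-2\mu\|\Theta\|_*-\kappa\|\Theta\|_{\rm F}^2\Big\}\\&\quad\le\mathsf E\sup_\Theta\big\{2\langle H_l,\Theta\rangle-2\mu\|\Theta\|_*-\kappa\|\Theta\|_{\rm F}^2\big\}\le\kappa^{-1}\mathsf ED_\mu(H_l)^2 .\end{aligned}$$
Sum over $l$ and optimize $\kappa$ to obtain
$$\tfrac12\mathsf E\sup_{\mathcal T}\mathbb U\le\mu\sqrt d\,\sup_{\mathcal T}\|\Delta\|_*+u\Big\{\sum_l\mathsf ED_\mu(H_l)^2\Big\}^{1/2}.$$
With $\mu=0$, the right side is at most $u\sqrt{Kqpm/n}\le Cu\sqrt m\,p/n$.

If $\Lambda\ge\Lambda_2$, take $\mu=\Lambda/(8\sqrt d)$ instead. Lemma 3.1 applies to $H_l$, as a sum over $(i,j)$, with $a^2=2Kqm/(dn)$ and $\sigma^2=Kq/n$. By (S.2), this $\mu$ is admissible for large $C_1$. The fourth moments sum to at most $a^2p^2/n^2$, so $\mathsf ED_\mu(H_l)^2\le Cp^2/n^2$. Therefore
$$\tfrac12\mathsf E\sup_{\mathcal T}\mathbb U\le\alpha u^2/8+Cu\sqrt d\,p/n.$$

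**Step 5: conclusion.** In each of the three ranges of $\Lambda$, Steps 3 and 4 and (S.2) give
$$\mathsf E\sup_{\mathcal T}\mathbb Z\le\alpha u^2/4+Cu\big\{\Lambda+\sqrt{mh(\Lambda)}\big\}.$$
The process $\mathbb Z$ is a sum of independent centered terms indexed by $(i,\mathcal I)$. On $\mathcal T$, each term is bounded by $2n^{-1}\sum_{j\in\mathcal I}|Z_i^\top\Delta_{*j}|\le2B\sqrt d\,u/n$. The variance of $\mathbb Z(\Delta)$ is at most $2K(v\omega+dq)u^2/n$. Also $q\le CB^2/n$, because (A2) implies $p\le KB^2$. By Lemma S.4.1, with probability at least $1-e^{-x}$,
$$\sup_{\mathcal T}\mathbb Z\le\frac{\alpha u^2}2+Cu\Big\{\Lambda+\sqrt{mh(\Lambda)}+\sqrt{\frac{v\omega x}n}+\frac{xB\sqrt d}n\Big\}. \tag{S.8}$$

For the penalty we use the standard decomposition of Negahban and Wainwright (2011). Write $S-\Gamma=A'+A''$, where $A''$ is obtained by projecting on both sides onto the orthogonal complements of the column and row spaces of $\Gamma$. Then $\|\Gamma+A''\|_*=\|\Gamma\|_*+\|A''\|_*$, $\operatorname{rank}A'\le2r$ and $\|A'\|_{\rm F}\le\|S-\Gamma\|_{\rm F}$. So $\|S\|_*-\|\Gamma\|_*\ge\|S-\Gamma\|_*-2\|A'\|_*$, and
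$$m\lambda(\|S\|_*-\|\Gamma\|_*)\ge\Lambda\|\Delta\|_*-2\sqrt{2r\chi}\,\Lambda\|\Delta\|_{\rm F}. \tag{S.9}$$

Suppose that (S.6) and (S.8) hold, and that some $S$ satisfies (S.4) with $\Delta\notin\mathcal T$. By convexity, (S.4) is preserved when $\Delta$ is shrunk towards $0$. So we may assume that $\Delta\in\mathcal T$, with equality in one of the two constraints. Then $\alpha\|\Delta\|_{\rm F}^2+\Lambda\|\Delta\|_*\ge\alpha u^2$. From (S.4) and (S.6)–(S.9),
$$\frac{\alpha u^2}2\le m\delta+\frac{C\alpha mx^2}{(nf)^2}+Cu\Big\{\sqrt{r\chi}\,\Lambda+\sqrt{mh(\Lambda)}+\sqrt{\frac{v\omega x}n}+\frac{xB\sqrt d}n\Big\}.$$
Here $C$ does not depend on $C_3$. For large $C_3$, the definition of $u$ makes each of the three terms on the right at most $\alpha u^2/8$, a contradiction. So (S.4) implies $\Delta\in\mathcal T$, and hence $\|\Delta\|_{\rm F}\le u$. $\square$

### S.1.4. Proof of Corollary 3.4

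By (A2), the last term of (2.1) is at most $4K\chi\|\Gamma_0-\Gamma_\infty\|_\Sigma^2/\{\epsilon(t+1)^2\}$.

(i) On $\Omega_1$, apply (S.5) to the $\epsilon/4$-minimizer $\Gamma_\infty$. This gives $\|\Gamma_\infty-\Gamma\|_\Sigma\le9Kb$. So $\Gamma_t$ is a $\delta$-minimizer for the stated $\delta$, and Theorem 3.3(ii) applies.

(ii) Apply Theorem 3.3(ii) with $\delta=\epsilon_k$ for each $k<N_0$. The event $\Omega_1$ is common to all these applications. For small $c_2$, every $\epsilon_k$-minimizer is within $\mathcal E+\varrho_k/4\le\varrho_k/2$ of $\Gamma$.

Suppose stage $k$ starts within $\varrho_k$ of $\Gamma$. It then starts within $2\varrho_k$ of its own $\Gamma_\infty$. So its output has objective gap at most $\epsilon_k/4+16\epsilon_k/25\le\epsilon_k$, and is within $\varrho_{k+1}$ of $\Gamma$. Induction gives the error bound. The step count follows by summing $\varrho_k/\epsilon_k\le C\{1/(f\varrho_k)+\sqrt m/(fb)\}$ over $k<N_0$. $\square$

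## S.2: Proof of Theorem 3.7

After the reparametrization, $\chi=1$ and $\Lambda=m\lambda$. By (S.2),
$$\sqrt{vm/n}\le\Lambda_1\le\Lambda_2\le3C_1\sqrt{vmp/n}.$$
So the grid (2.2) has a point in $[\Lambda_1,2\Lambda_1]$ and a point in $[\Lambda_2,2\Lambda_2]$. Choose $\Lambda=0$ if $r\omega\ge m$, the first point if $r\omega<m\le rd$, and the second point if $rd<m$. In each case $r\Lambda^2/m+h(\Lambda)\le C\mathcal R$.

We also have $v\omega/(mn)+n^{-2}\le\mathcal R$. If $B\le Kp$, then $dB^2/(mn^2)\le K^2\mathcal R$. In general, (A2) gives $B^4\le Knp^2$, so
$$\frac{B^2}{n^2}\le\sqrt{\frac Kv}\Big(\frac{p^2}{n^2}+\frac vn\Big),\qquad\frac{dB^2}{mn^2}\le\sqrt{\frac Kv}\,\mathcal R .$$
Apply Theorem 3.3(i) with $\delta=0$ and $x=\log(8/\eta)$. With probability at least $1-\eta/4-\gamma_n$, the event $\Omega_1$ holds and the error $y_*$ of this candidate satisfies $y_*^2\le C'\mathcal R/f^2$.

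Condition on such a first sample. From now on $G$, $R_j$ and $\widehat g_{j,s}$ refer to the validation sample. There are $N\le C\sqrt p$ candidates. For a candidate $S$, put $y=\|S-\Gamma\|_\Sigma$ and $t_j=\|\Delta_{*j}\|\le b$. Its validation loss minus that of $\Gamma$ is
$$m^{-1}\sum_jR_j(\Delta_{*j})-m^{-1}\langle G,\Delta\rangle .$$
We use three facts.

- $m^{-1}\langle G,\Delta\rangle$ is centered, with standard deviation at most $y\sqrt{Kv\omega/(mn)}$.
- $m^{-1}\sum_jR_j(\Delta_{*j})$ is nonnegative, with mean at most $K\bar fy^2/2$.
- The same sum is at least $m^{-1}\sum_{j:t_j>0}\widehat g_{j,t_j}(\Delta_{*j})$. By (S.1), this has mean at least $fy^2/(2K)$ and standard deviation at most $m^{-1}\sum_j\sqrt{2ft_j^3/n}\le\sqrt{2fy^3/n}$.

Apply Chebyshev's inequality to the first and third quantities for all candidates. Apply Markov's inequality to the second quantity for the candidate with error $y_*$. With probability at least $1-3\eta/4$, the error $y$ of $\check\Gamma$ satisfies
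$$\frac{fy^2}{2K}\le\frac{2K\bar fy_*^2}\eta+\sqrt{\frac{4N}\eta}\Big\{(y+y_*)\sqrt{\frac{Kv\omega}{mn}}+\sqrt{\frac{2fy^3}n}\Big\}.$$
Hence
$$y^2\le C'\Big\{y_*^2+\frac{Nv\omega}{f^2mn}+\frac{N^2}{f^2n^2}\Big\}.$$
Since $N^2\le Cp$ and $p/n\le v$, the last two terms in braces are at most $C\mathcal R/f^2$. $\square$

## S.3: Proofs for Lower Bounds

### S.3.1. Technical Details

Write $I(\cdot\,;\cdot)$ for mutual information. We use two standard facts about it. It is at most the average Kullback–Leibler divergence from the conditional laws to any fixed law. It is also subadditive over observations that are conditionally independent given the parameter.

The first lemma is a continuum Fano inequality, as in Duchi and Wainwright (2013).

**Lemma S.3.1.** *If $\theta\sim N(0,a^2\mathbf I_\nu)$ and $I(\theta;\widehat\theta)\le\nu$, then $\mathrm P(\|\widehat\theta-\theta\|^2\ge e^{-10}a^2\nu)>1/2$.*

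*Proof.* The density of $\theta$ is at most $(2\pi a^2)^{-\nu/2}$. A ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/\nu)^{\nu/2}$. So under the product of the marginal laws, the event $A=\{\|\widehat\theta-\theta\|^2<e^{-10}a^2\nu\}$ has probability at most $e^{-9\nu/2}$. The data processing inequality gives $\nu\ge\frac92\nu\,\mathrm P(A)-\log2$. Thus $\mathrm P(A)<1/2$. $\square$

**Lemma S.3.2.** *Let $A$ have a nonincreasing density on $(0,\infty)$, with finite limit $a_0$ at $0$. Let $T$ be independent of $A$, with $\mathsf ET^2=s^2$. Then*
$$I(T;T+A)\le3a_0s. \tag{S.10}$$

*Proof.* Assume $s>0$. First let $A$ be uniform on $[0,\ell]$, and compare with the density $(\ell+2s)^{-1}\exp\{-\operatorname{dist}(y,[0,\ell])/s\}$. Given $T$, the point $T+A$ leaves $[0,\ell]$ with probability at most $|T|/\ell$, and by a distance at most $|T|$. Hence
$$I(T;T+A)\le\log(1+2s/\ell)+\mathsf ET^2/(s\ell)\le3s/\ell .$$
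A nonincreasing density is a mixture of uniform densities on $[0,\ell]$, with $\mathsf E[1/\ell]=a_0$. The length $\ell$ is independent of $T$, and revealing it can only increase the information. $\square$

### S.3.2. Proof of Theorem 3.8

Let $\phi$ be the density that equals $f$ on $[-b,b]$ and decays continuously and exponentially outside. The rate is $a_+=f/(1-\tau-fb)$ on the right and $a_-=f/(\tau-fb)$ on the left. Its $\tau$-quantile is $0$, and $a_++a_-\le2f/v$.

Let $e\sim\phi$. The divergence from $\phi(\cdot-t)$ to $\phi$ has derivative
$$a_+\mathrm P(e>b-t)-a_-\mathrm P(e<-b-t)$$
in $t$. This derivative vanishes at $0$ and is $2f^2/v$-Lipschitz. So the divergence is at most $f^2t^2/v$. For $T$ independent of $e$, it follows that
$$I(T;T+e)\le f^2\,\mathsf ET^2/v. \tag{S.11}$$

We give one construction for each of the three terms. In each, all errors have density $\phi$ and $\theta\sim N(0,a^2\mathbf I_\nu)$. Each coordinate of $\theta$ fills $k$ entries of $\Sigma^{1/2}\Gamma$, and all other entries are zero. Averaging the corresponding entries of $\Sigma^{1/2}\widehat\Gamma$ gives an estimator $\widehat\theta$ with $m\|\widehat\Gamma-\Gamma\|_\Sigma^2\ge k\|\widehat\theta-\theta\|^2$.

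Suppose the data carry information at most $\nu$ about $\theta$. Then Lemma S.3.1 gives a value of $\theta$ for which, with probability at least $1/2$,
$$\|\widehat\Gamma-\Gamma\|_\Sigma^2\ge e^{-10}a^2\nu k/m. \tag{S.12}$$

**First term.** Let $\theta$ fill the first $r$ rows, so $\nu=rm$ and $k=1$. Let all errors be independent. By (S.11) and (A2), the information is at most $f^2a^2Kn\nu/v$. Take $a^2=v/(Knf^2)$. Then (S.12) gives $cvr/(f^2n)$.

**Second term.** Form $r$ disjoint groups of $k=\lfloor\omega\wedge(m/r)\rfloor$ responses. In group $l$, let all columns of $\Sigma^{1/2}\Gamma$ equal $\theta_l\in\mathbb R^p$, so $\nu=rp$. For each $i$, let the errors coincide within a group, and let them be independent otherwise. Then (A1) holds.

Each pair $(i,l)$ supplies one noisy observation of $T_{il}=Z_i^\top\theta_l$. So the information is again at most $f^2a^2Kn\nu/v$. With the same $a$, (S.12) gives $cvp\,rk/(f^2nm)$. Finally, $rk/m\ge\frac12\{(r\omega/m)\wedge1\}$.

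**Third term.** Use the same form of $\Gamma$, now with $k=\lfloor d\wedge(m/r)\rfloor$. For each $(i,l)$, draw $A_{il}^+$ from the law of $e$ given $e>0$, and $A_{il}^-$ from the law of $-e$ given $e<0$, all independently. Each response $j$ in group $l$ tosses its own independent coin. It takes $e_{ij}=-A_{il}^-$ with probability $\tau$, and $e_{ij}=A_{il}^+$ otherwise. Errors outside the groups are independent.

The margins are $\phi$, all signs are independent, and the clusters have size at most $d$. So (A1) holds even with $\omega=1$.

The data are a function of the variables $T_{il}+A_{il}^+$ and $T_{il}-A_{il}^-$, together with randomness independent of these variables and of $\theta$. The densities of $A_{il}^+$ and $A_{il}^-$ are nonincreasing, with values $f/(1-\tau)$ and $f/\tau$ at $0$. These two values sum to $f/v$. By (S.10), the information is at most
$$\frac{3f}{v}\,ra\sum_i\|Z_i\|\le\frac{3f}{v}\,ran\sqrt{Kp}. \tag{S.13}$$
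The right side equals $\nu=rp$ for $a=v\sqrt p/(3\sqrt Kfn)$. Then (S.12) gives $cv^2p^2\,rk/(f^2n^2m)$, and $rk/m\ge\frac12\{(rd/m)\wedge1\}$.

The largest of the three terms is at least a third of their sum, which proves the theorem. $\square$

### S.3.3. Proof of Corollary 3.9

Use the third construction with $r=1$, $k=m$ and the standard normal density in place of $\phi$. Lemma S.3.2 still applies, with $f=(2\pi)^{-1/2}$ and $v=1/4$. The design is independent of $\theta$, so the information in the data equals the conditional information given the design. This is at most the expectation of the left side of (S.13). Since $\mathsf E\|Z_i\|\le\sqrt p$, the argument goes through with $K=1$. $\square$

## S.4: Auxiliary Lemmas

All processes above are continuous in a finite-dimensional index, so their suprema may be taken over countable sets.

**Lemma S.4.1** (consequence of Theorem 1.1 of Klein and Rio (2005)). *Let $\xi_k(\theta)$ be independent centered processes on a countable set. Suppose $|\xi_k(\theta)|\le M$ and $\sum_k\operatorname{Var}\xi_k(\theta)\le\sigma^2$ for all $\theta$, and put $\mathcal Z=\sup_\theta\sum_k\xi_k(\theta)$. For $x>0$, with probability at least $1-e^{-x}$,*
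$$\mathcal Z\le2\mathsf E\mathcal Z+\sigma\sqrt{2x}+4Mx .$$

**Lemma S.4.2** (symmetrization, followed by Lemma 5 of Meir and Zhang (2003)). *Let $V_k$ be finitely many independent variables. Let $g$ be bounded, with $z\mapsto g(z,V)$ Lipschitz with constant $\ell(V)\le1$. Let $z_k(\theta)$ and $P(\theta)\ge0$ be nonrandom functions, and let $\varepsilon_k$ be independent random signs, independent of the $V_k$. Then*
$$\mathsf E\sup_\theta\Big[\sum_k\{\mathsf Eg(z_k(\theta),V_k)-g(z_k(\theta),V_k)\}-P(\theta)\Big]\le\mathsf E\sup_\theta\Big[2\sum_k\varepsilon_k\ell(V_k)z_k(\theta)-P(\theta)\Big].$$

**Lemma S.4.3** (Theorem 6.10 of Boucheron et al. (2013)). *Let $\xi$ have independent coordinates, each in an interval of length one, and let $\Psi$ be convex and $\ell$-Lipschitz. Then for all $y>0$,*
$$\mathrm P\{\Psi(\xi)>\mathsf E\Psi(\xi)+y\}\le e^{-y^2/(2\ell^2)} .$$
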